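# Worst-case Feature Dimension of the Two-view Model for Semi-supervised Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $K$-class problems with two views that are independent given the label and have linearly independent class-conditional distributions. Ando and Zhang showed that $K^2$ product features, computed from the unlabeled distribution, make the Bayes classifier linear. We prove that for every $K\ge3$ the worst-case optimum is exactly $K^2-1$, even among arbitrary measurable features of both views. For equally likely classes and large $K$, $\Omega(K^2)$ features are still needed in the worst case to reach excess error $K^{-8}$. At coarser accuracy the construction can be improved by almost a factor of $K$. For equally likely classes, $O(K\log K/\epsilon^2)$ features give excess error $\epsilon$, which is optimal up to the logarithm when $\epsilon$ is a small constant.

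## 1. Introduction

A common use of unlabeled data is to compute features on which a linear classifier is later trained. The features are fixed before any label is seen, so they must serve every labeling that the unlabeled data leave possible. We ask how many features this takes when the input consists of two conditionally independent views (Blum & Mitchell, 1998).

Earlier results are of two kinds. The first kind constructs features. With $K$ classes, about $K$ features suffice to predict from one view (Lee et al., 2021). One view is enough when the views are redundant (Tosh et al., 2021). A number of features linear in the hidden dimension also preserves the best linear regression on both views (Foster et al., 2008). For Bayes classification from both views without redundancy, the best bound we know is the $K^2$ of Ando and Zhang (2007).

The second kind gives lower bounds on the dimension needed to linearize a class of functions (Forster, 2002; Ben-David et al., 2002; Kamath et al., 2020; Bun & Juvekar, 2026). Dubois et al. (2022) give such a bound for augmentation-invariant tasks. These results do not settle the two-view question, where all the labelings must come from factorizations of one distribution. Those factorizations have $O(K^2)$ parameters, while a linear classifier on $d$ features has $Kd$. Counting parameters therefore suggests that $O(K)$ features might suffice.

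We show that this suggestion is wrong at high accuracy, and nearly right at constant accuracy for equally likely classes. The table gives the number of features for the worst unlabeled distribution, which the feature designer knows exactly.

| Excess error | Classes | Number of features |
|---|---|---|
| $0$ | any priors, $K\ge3$ | exactly $K^2-1$ |
| at most $K^{-8}$ | equally likely, $K$ large | $\Theta(K^2)$ |
| fixed $\epsilon\in(0,1/600]$ | equally likely, $K$ large | $\Omega(K)$ and $O(K\log K/\epsilon^2)$ |

The lower bounds assume no continuity of the features, no bound on the weights and no particular training loss. The two quadratic lower bounds use continuous views.

## 2. Feature Generation and Linear Classification

A *model* is a distribution of $(z_1,z_2,y)$, with $y\in\{1,\dots,K\}$, such that:

- the views $z_1,z_2$ are independent given $y$;
- every prior $\pi_y$ is positive;
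- in each view, the $K$ class-conditional distributions are linearly independent.

The last condition is the non-degenerate case of Ando and Zhang. A model is *balanced* if every $\pi_y=1/K$. We write $x=(z_1,z_2)$, $P$ for the distribution of $x$, and $\eta_y(x)=\Pr(y\mid x)$.

A Borel feature map $\Phi$ into $\mathbb R^d$ and weights $w_1,\dots,w_K$ define the classifier $\hat y(x)=\arg\max_y w_y\cdot\Phi(x)$. Ties go to the smallest index, and an intercept counts as a feature. The *excess error* is $\mathbf E[\max_y\eta_y(x)-\eta_{\hat y(x)}(x)]$.

Let $D(K,\epsilon)$ be the least $d$ with the following property. For every $P$ there is a map $\Phi$ into $\mathbb R^d$ such that each model with marginal $P$ has weights with excess error at most $\epsilon$. Define $D_{\rm bal}(K,\epsilon)$ in the same way using only balanced models. Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences.

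The first lemma is the product construction of Ando and Zhang, with one redundant coordinate removed.

**Lemma 1.** *In each view, the class-conditional distributions of all models with marginal $P$ span the same $K$-dimensional space. All their posteriors lie in one space of dimension at most $K^2$, and $D(K,0)\le K^2-1$.*

**Proof** We have $P(\cdot\times S)=\sum_y\pi_y\Pr(z_2\in S\mid y)\Pr(z_1\in\cdot\mid y)$. By linear independence, the coefficient vectors span $\mathbb R^K$ as $S$ varies. Thus $P$ determines the span in the first view, and likewise in the second.

Fix one model, and use its densities to define $u=(\pi_yp(z_1\mid y))_y$ and $v=(p(z_2\mid y))_y$. Then $P$ has density $u\cdot v$. Every other model has joint density $(a_y\cdot u)(b_y\cdot v)$ with $\sum_ya_yb_y^T=I$. In particular $a_y\cdot b_y=1$, so
$$\eta_y=a_y^T\Big(\frac{uv^T}{u\cdot v}-\frac IK\Big)b_y+\frac1K .$$
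The matrix in parentheses has trace zero, so $K^2-1$ coordinates describe it. ■

## 3. Exact Two-view Feature Generation

**Theorem 1.** *For every $K\ge3$, $D(K,0)=K^2-1$.*

We will force the scores of a correct classifier to vanish on its decision boundary. We then find points and models for which the zeros form a triangular pattern. Triangular patterns are a standard source of rank bounds (de Wolf, 2003, for example). Here we must obtain one from sign constraints that hold only almost everywhere, and within a single marginal.

### 3.1. A Family of Models with One Marginal

Put $n=K-1$ and index the coordinates of $\mathbb R^K$ by $0,\dots,n$. Let $\mu$ be uniform on
$$\mathcal B=\{u:u_0=1,\ \|u-e_0\|<\rho\},\qquad \rho=1/(20\sqrt K).$$
Let $\mathcal X=\mathcal B\times\mathcal B$, and let $P$ have density $u\cdot v$ with respect to $\mu\times\mu$.

Call dual bases $(a_y),(b_y)$ *admissible* if the following hold on the closure of $\mathcal X$:

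- all $a_y\cdot u$ and $b_y\cdot v$ are positive;
- the products $(a_y\cdot u)(b_y\cdot v)$ for $y=1,2$ strictly exceed those for $y\ge3$.

These products are the joint density of a model with marginal $P$. For $T=a_1b_1^T-a_2b_2^T$, the Bayes label is 1 where $u^TTv>0$ and 2 where $u^TTv<0$.

Let $\mathcal T$ be the set of positive multiples of these matrices. Exchanging the two labels shows that $\mathcal T=-\mathcal T$. Also, $\mathcal T$ is relatively open among matrices of rank at most two and trace zero. Indeed, such a matrix near $T$ has eigenvalues $\lambda,-\lambda,0$ and nearby eigenspaces. It is therefore a positive multiple of $GTG^{-1}$ with $G$ near $I$, and the bases $(Ga_y),(G^{-T}b_y)$ are admissible.

For $1\le i\le n$, put
$$T^{(i)}=e_ih^T+he_i^T,\qquad h=\tfrac{\sqrt3}2e_0+\tfrac12e_{i'},$$
where $i'=n$ if $i<n$ and $i'=1$ if $i=n$. Then $T^{(i)}\in\mathcal T$. To see this, take $a_1=(h+e_i)/\sqrt2$ and $a_2=(h-e_i)/\sqrt2$, whose zeroth coordinates are $\sqrt{3/8}$. The projection of $e_0$ onto their orthogonal complement has length $1/2$. So we can complete them to an orthonormal basis whose other vectors have zeroth coordinate $1/(2\sqrt{K-2})$. With $b_y=a_y$, our choice of $\rho$ gives admissibility.

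### 3.2. A Triangular Configuration

**Lemma 2.** *There are random points $x_j=(u^j,v^j)\in\mathcal X$ for $0\le j\le K^2-2$, and random matrices $T_j\in\mathcal T$ for $1\le j\le K^2-2$, such that:*

1. *$(u^k)^TT_jv^k=0$ whenever $k<j$;*
2. *$x_0$ has a density on $\mathcal X$, and for $j\ge1$, $x_j$ has a density conditionally on $T_j$.*

**Proof** *Step 1: levels.* Let $\mathcal X_i$ consist of the pairs in $\mathcal X$ whose coordinates above $i$ vanish. Let $H_i$ be the space of matrices supported on the entries $(k,l)$ with $\max(k,l)=i$, omitting the entry $(n,n)$. Its dimension $N_i$ is $2i+1$ for $i<n$ and $2n$ for $i=n$. Hence $\sum_{i=1}^nN_i=K^2-2$. Let $Z(x)$ be the projection of $uv^T$ onto $H_i$, and $M^*$ that of $T^{(i)}$.

Write $M\in H_i$ as $e_ig^T+fe_i^T$ with $f_i=0$. Define $T(M)=M$ if $i=n$, and otherwise
$$T(M)=(e_i-2g_ie_n)(g+e_n/2)^T+(f+e_n/2)e_i^T .$$
This matrix has rank at most two and trace zero, and $T(M^*)=T^{(i)}$. So $T(M)\in\mathcal T$ for $M$ near $M^*$. Moreover,
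$$u^TT(M)v=\langle M,Z(x)\rangle\ \text{ on }\mathcal X_i,\qquad u^TT(M)v=0\ \text{ on }\mathcal X_{i-1}.\tag{1}$$

*Step 2: one level.* Let $x^*=(e_0+se_i,e_0-se_i)$ with $s=\rho/2$. The matrices $M^*$ and $Z(x^*)$ are nonzero and orthogonal.

Every $Z\in H_i$ near $Z(x^*)$ is a positive multiple of $Z(x)$ for some $x\in\mathcal X_i$. Namely, take $u_k=Z_{ki}/Z_{0i}$ and $v_k=Z_{ik}/Z_{i0}$ for $k\le i$, reading $Z_{nn}$ as $-s^2$ when $i=n$.

Put $N=N_i$. Choose dual bases $(E_j),(E_j^*)$ of $H_i$ with $E_N=M^*$ and $E_1^*=Z(x^*)$. For small $t>0$, let $M_j=E_N+tE_j$, and choose $x_j\in\mathcal X_i$ with $Z(x_j)$ proportional to $E_1^*+tE_j^*$. Then $\langle M_j,Z(x_k)\rangle$ is zero for $k<j$ and nonzero for $k=j$. In particular the $Z(x_j)$ are linearly independent.

Replace the $x_j$ by independent uniform points of small balls around them in $\mathcal X_i$. Replace $M_j$ by its projection orthogonal to the new $Z(x_1),\dots,Z(x_{j-1})$. By linear independence this is a small change, so $T_j=T(M_j)\in\mathcal T$. Note that $T_j$ is independent of $x_j$.

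List the levels in increasing order after $x_0=(e_0,e_0)$, and renumber. By (1), property 1 holds.

*Step 3: a random change of coordinates.* Regard $u$ and $v$ as projective points. The group $GL_K$ acts by
$$(T,u,v)\mapsto(GTG^{-1},G^{-T}u,Gv).$$
Apply one independent $G$, uniform in a small neighborhood of $I$, to the whole configuration. The points stay in $\mathcal X$, the matrices stay in $\mathcal T$, and property 1 is preserved. The image of $x_0$ has a density, since the first row and first column of $G$ move its two components independently to first order.

For $j\ge1$, condition on the original $T_j=T$, scaled to have nonzero eigenvalues $\pm1$. Let $O$ be its conjugacy class and $i$ its level. It suffices to show that $(G,x)\mapsto G\cdot(T,x)$ has surjective differential into $O\times\mathcal X$ for almost every $x\in\mathcal X_i$. The transformed pair then has a density on $O\times\mathcal X$, which gives property 2. By equivariance we may check this at $G=I$.

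Consider the invariant
$$J(T,x)=\frac{(u^TTv,\ u^TT^2v)}{u\cdot v}=(\eta_1-\eta_2,\ \eta_1+\eta_2).$$
Its level set through our point is a single orbit. To see this, conjugate $T$ to $\mathrm{diag}(1,-1,0,\dots,0)$ and scale so that $u\cdot v=1$. Since $\eta_1$, $\eta_2$ and $1-\eta_1-\eta_2$ are nonzero, a block-diagonal matrix brings the pair to
$$u=(1,1,1,0,\dots,0),\qquad v=(\eta_1,\eta_2,1-\eta_1-\eta_2,0,\dots,0).$$
Thus, wherever $dJ$ has rank two, varying $G$ supplies its whole kernel. It remains to show that $J(T,\cdot)$ has rank two almost everywhere on $\mathcal X_i$.

At $T=T^{(i)}$ and $x=(e_0+se_i,e_0+te_i)$,
$$J=\frac{\big(\tfrac{\sqrt3}2(s+t),\ \tfrac34+st\big)}{1+st}.$$
Its Jacobian in $(s,t)$ is nonzero when $s\ne t$. At a fixed such point, this minor stays nonzero for $T$ close to $T^{(i)}$, and Step 2 can keep $T$ as close as we wish. The minor is a rational function of $x\in\mathcal X_i$, so it is nonzero almost everywhere. ■

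### 3.3. The Dimension Bound

**Proof of Theorem 1** Lemma 1 gives the upper bound. Suppose that $\Phi$ permits zero excess error for all the models of Section 3.1. For each $T\in\mathcal T$, the difference of the first two weight vectors is a vector $w_T$ such that, almost everywhere,
$$u^TTv>0\Rightarrow w_T\cdot\Phi(x)\ge0,\qquad u^TTv<0\Rightarrow w_T\cdot\Phi(x)<0.\tag{2}$$

A measurable function is approximately continuous at almost every point (Evans & Gariepy, 1992). Let $x$ be such a point for $\Phi$, with $u^TTv=0$. The vector $Tv$ is nonzero and orthogonal to $u$, so it is not a multiple of $e_0$. Hence $u^TTv$ has nonzero gradient on $\mathcal X$ at $x$, and both regions in (2) have density $1/2$ there. It follows that $w_T\cdot\Phi(x)=0$.

Draw the configuration of Lemma 2. Almost surely $\Phi$ is approximately continuous at all its points. Condition on $T_j$. Both $w_{T_j}$ and $w_{-T_j}$ annihilate $\Phi(x_0),\dots,\Phi(x_{j-1})$. By (2) and property 2, almost surely one of them does not annihilate $\Phi(x_j)$. So almost surely $\Phi(x_j)$ lies outside the span of its predecessors. This event does not involve the weights, so they need not be chosen measurably in $T$.

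Finally, (2) for $T$ and $-T$ shows that $\Phi\ne0$ almost everywhere, so $\Phi(x_0)\ne0$ almost surely. We have found $K^2-1$ linearly independent vectors in $\mathbb R^d$. ■

It is well known that two-view mixtures need not be identifiable (Hall & Zhou, 2003). The theorem gives the exact cost of this ambiguity in features.

In our example each single-view posterior is linear in its view, as the linear subspace model of Ando and Zhang assumes. Their log-linear model uses only $2K+1$ features, but it relies on recovering the class parameters up to permutation. Since $2K+1<K^2-1$ for $K\ge3$, conditional independence and full rank alone cannot give that saving.

## 4. Approximate Feature Generation

We now allow positive excess error. Both lower bounds in this section use the following form of balanced model.

Let $\mu$ be a distribution on $\mathbb R^K$ whose support spans $\mathbb R^K$ and whose mean is the all-ones vector $\mathbf 1$. Suppose that $A$ is invertible, that $A\mathbf 1=A^T\mathbf 1=\mathbf 1$, and that $Au$ and $A^{-T}u$ are nonnegative on the support. Then
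$$\tfrac1K f_yg_y,\qquad f=Au,\quad g=A^{-T}v,\tag{3}$$
is the density of a balanced model with respect to $\mu\times\mu$. Its marginal density $u\cdot v/K$ does not depend on $A$.

### 4.1. Small Excess Error

**Theorem 2.** *For all sufficiently large $K$, $D_{\rm bal}(K,K^{-8})\ge cK^2$.*

Near the boundary between two classes, we cancel the linear part of the Bayes rule and leave a product of two linear forms. Two lemmas bound the dimension needed for the sign of such a product.

The scheme of these lemmas combines Forster's normalization, spherical averaging and Taylor expansion. It is the one Bun and Juvekar (2026) use for intersections of halfspaces; see also Daniely et al. (2014). Lemma 3 is a version of their smoothness estimate. Lemma 4 applies it to the squared score and allows classification errors.

Let $m$ be large and $\tau=m^{-1/2}$. Let $\omega,\nu$ be independent and uniform on $\Omega=(S^{m-1})^2$, and put $s=(\omega_1\cdot\nu_1,\omega_2\cdot\nu_2)$. Conditioning on a value of $s$ means applying independent uniform rotations of the two spheres to one configuration with that value.

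**Lemma 3.** *If $\phi,\psi$ are Borel maps from $\Omega$ to a Euclidean unit ball, then $\mathbf E[\phi(\omega)\cdot\psi(\nu)\mid s]$ has partial derivatives of order at most four bounded by $C$ on $[-\frac12,\frac12]^2$.*

**Proof** Expand in spherical harmonics. By the Funk–Hecke formula, the function equals $\sum_{j,l}c_{jl}P_j(s_1)P_l(s_2)$, where the $P_j$ are the Gegenbauer polynomials with $P_j(1)=1$. By Cauchy–Schwarz and Parseval, $\sum|c_{jl}|\le1$.

Laplace's formula says that $P_j(t)=\mathbf E\zeta^j$, where $\zeta=t+\mathrm i\sqrt{1-t^2}\,Y$ and $Y$ has density proportional to $(1-y^2)^{(m-4)/2}$. For $|t|\le\frac12$ we have $|\zeta|^2\le1-\frac34(1-Y^2)$. So for $j\ge4$, the first four derivatives of $\zeta^j$ are at most $Cj^4|\zeta|^{j-4}\le C(1-Y^2)^{-4}$, whose mean is bounded. The cases $j<4$ are immediate. ■

**Lemma 4.** *Let $\lambda\in[\tau,2\tau]$ and $\delta\in[\tau^3,2\tau^3]$. Let $\mathcal S$ consist of the sixteen points $(\pm\delta,j\lambda)$ and $(j\lambda,\pm\delta)$ with $j\in\{\pm1,\pm2\}$. Let $\phi,\psi:\Omega\to\mathbb R^d$ be Borel. Suppose that, given any $s\in\mathcal S$, the tests $\phi(\omega)\cdot\psi(\nu)\ge0$ and $s_1s_2>0$ disagree with probability less than $m^{-2}$. Then $d\ge cm^2$.*

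**Proof** Replace $\phi$ by $(\phi,1)$ and $\psi$ by $(\psi,\gamma)+\gamma^2g$, where $g$ is an independent standard Gaussian vector. By dominated convergence, the hypothesis persists for small $\gamma>0$.

We use the following theorem (Forster, 2002, for finite sets; Dümbgen & Tyler, 2005, for general measures). If a random vector in $\mathbb R^{d+1}$ lies in each proper subspace with probability zero, then some invertible linear image of it, scaled to unit length, has second moment $I/(d+1)$.

Apply this map to $\psi$ and its inverse transpose to $\phi$, and scale both to unit length. Their inner product $F$ keeps its sign and satisfies
$$|F|\le1,\qquad \mathbf EF^2=1/(d+1).$$
Let $k_1(s)=\mathbf E[F\mid s]$ and $k_2(s)=\mathbf E[F^2\mid s]$. Lemma 3 applies to both after averaging over $g$, using tensor squares for $k_2$.

For $s\in\mathcal S$ we have
$$k_2(s)\le\mathbf E[|F|\mid s]\le\mathrm{sgn}(s_1s_2)k_1(s)+2\tau^4 .$$
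Sum over the four sign changes of $s$. The $k_1$ terms form a mixed difference, which is at most $C|s_1s_2|\le C\tau^4$. Hence $0\le k_2\le C\tau^4$ on $\mathcal S$.

Let $Q$ be the cubic Taylor polynomial of $k_2$ at zero, so that $|k_2-Q|\le C\|s\|^4$ on the square. Then $Q=O(\tau^4)$ on $\mathcal S$. Averaging over $\pm\delta$ gives $Q(0,j\lambda),Q(j\lambda,0)=O(\tau^4+\delta^2)=O(\tau^4)$.

Put $q(\sigma)=Q(\lambda\sigma)/\tau^4$. This cubic is bounded at four fixed points of each axis, so its unmixed coefficients are $O(1)$. Its remaining part is
$$r(\sigma)=\sigma_1\sigma_2(r_0+r_1\sigma_1+r_2\sigma_2).$$
Since $k_2\ge0$, the four values $r(\pm1,\pm1)$ are at least $-C$. They sum to zero, so they are $O(1)$, and hence so are $r_0,r_1,r_2$.

Therefore $k_2(s)\le C(\tau^4+\|s\|^4)$ on the square. Outside the square this follows from $k_2\le1$. Since $\mathbf E\|s\|^4\le C/m^2$, we get $1/(d+1)\le C/m^2$. ■

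**Proof of Theorem 2** *Step 1: the models.* Index coordinates by $1,\dots,K$, and put
$$H=\{h:h_1=\dots=h_5=0,\ \mathbf 1\cdot h=0\},\qquad u^*=\tfrac12(e_1+e_2-e_3-e_4).$$
Let $h$ be uniform on the unit sphere of $H$. Let $\mu$ be the equal mixture of the laws of $\mathbf 1+(u^*+h/10)$, of $\mathbf 1-(u^*+h/10)$, and of $\mathbf 1+z$ with $z$ uniform in the ball of radius $1/10$ in $\mathbf 1^\perp$. On its support, $\|u-\mathbf 1\|_\infty\le1/2$ and $\|u-\mathbf 1\|_2\le1.1$.

The parameter is $\theta=(\alpha,\alpha',\beta)$, a triple of unit vectors of $H$ with $\alpha\perp\alpha'$. For $k=1,2$, let $q_k=e_k+e_3-2e_5$, which is orthogonal to $\mathbf 1$, $u^*$ and $H$. Define
$$B=15\sqrt2\,\kappa\big(q_1\alpha^T+q_2(\alpha+\alpha')^T\big),\qquad E=30\kappa\,q_1\beta^T,\qquad A=(I-E^T)(I+B).$$
Since $B^2=E^2=0$, we have $A^{-T}=(I+E)(I-B^T)$. Both matrices fix $\mathbf 1$. Choose the absolute constant $\kappa\in(0,1)$ so that both are within $1/11$ of $I$ in operator norm. They then move each coordinate of a support point by at most $0.1$, so (3) is a balanced model.

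Consider the component of $\mu\times\mu$, of weight $1/9$, on which $u=\mathbf 1+u^*+h/10$ and $v=\mathbf 1+u^*+h'/10$. Put
$$t=(\sqrt2\,\alpha\cdot h,\ \sqrt2\,\alpha'\cdot h,\ 2\beta\cdot h').$$
The range of $E^T$ lies in $H$, and $B^Tv=0$. Therefore
$$f_1=\tfrac32(1+\kappa t_1),\quad f_2=\tfrac32(1+\kappa t_1+\kappa t_2),\quad g_1=\tfrac32(1+\kappa t_3),\quad g_2=\tfrac32 .$$
These four numbers lie in $[1.4,1.6]$, while all other $f_y,g_y$ are at most $1.2$. The Bayes label is thus determined by the sign of
$$p(t)=f_1g_1-f_2g_2=\tfrac{9\kappa}4(t_3-t_2+\kappa t_1t_3).$$

*Step 2: average error.* Suppose that $\Phi$ permits excess error $\epsilon=K^{-8}$. The excess error of a fixed classifier is continuous in $\theta$. By compactness, we can choose weights that are a finitely valued Borel function of $\theta$ and have excess error at most $2\epsilon$.

Draw $\theta,h,h'$ uniformly and independently. Let $e(t)$ be the conditional probability that the tests $(w_1-w_2)\cdot\Phi\ge0$ and $p(t)>0$ disagree. The conditioning is again defined by rotations, one acting on $(h,\alpha,\alpha')$ and one on $(h',\beta)$. When $p(t)\ne0$, a disagreement means that the Bayes label is not predicted, which loses at least $c|p(t)|/K$ in density. Hence
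$$\mathbf E[e(t)|p(t)|]\le CK\epsilon.\tag{4}$$

Put $m=\lfloor(K-6)/2\rfloor$. The usual formulas for coordinates of a uniform unit vector show that $t$ has density at least $c\tau^{-3}$ on $[-5\tau,5\tau]^3$.

*Step 3: a random restriction.* Draw $\lambda,\delta$ uniformly from the intervals of Lemma 4, and $\xi$ uniformly from $[0,\kappa\tau^4/4]$. Draw uniform linear isometries $R:\mathbb R^{2m}\to H$ and $R':\mathbb R^{m+2}\to H$. All these choices are independent. For $\omega,\nu\in\Omega$, set
$$h=R(\omega_1,\omega_2)/\sqrt2,\qquad h'=R'(\omega_2,\sqrt{1-\xi^2},\xi)/\sqrt2,$$
$$\alpha=R(\nu_1,0),\qquad\alpha'=R(0,\nu_2),\qquad\beta=R'(\nu_2,0,1)/\sqrt2 .$$
Once the random choices are fixed, the input depends only on $\omega$ and the model only on $\nu$. Moreover $t=(s_1,s_2,s_2+\xi)$, so
$$p(t)=\tfrac{9\kappa}4\big(\kappa s_1s_2+\xi(1+\kappa s_1)\big).$$
For $s\in\mathcal S$, this has the sign of $s_1s_2$ and magnitude at least $c\tau^4$.

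Fix one of the sixteen positions in $\mathcal S$. Averaged over $R,R'$, the disagreement probability there is exactly $e(t)$. As $(\lambda,\delta,\xi)$ varies, $t$ lies in $[-5\tau,5\tau]^3$ and has density at most $C\tau^{-8}$. By (4), the mean disagreement probability is at most
$$CK\epsilon\cdot\tau^{-4}\cdot\tau^{-5}\le CK^{-5/2}.$$
For large $K$, the sum over the sixteen positions is below $m^{-2}$. So some choice of $(\lambda,\delta,\xi,R,R')$ satisfies Lemma 4 with $\phi=\Phi$ and $\psi=w_1-w_2$. Hence $d\ge cm^2\ge cK^2$. ■

### 4.2. Moderate Excess Error

When all priors are small, every posterior has small $L^2$ norm, although the posteriors together may span $K^2$ dimensions. This makes random projection effective, as it is for large-margin classes (Arriaga & Vempala, 2006). One projection turns out to serve all models at once.

**Theorem 3.** *Let $K\ge2$. For every $P$ and $d\ge1$ there is a map $\Phi$ into $\mathbb R^d$ such that every model with marginal $P$ has weights with excess error at most*
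$$CK\sqrt{\pi_{\max}\ln K/d},\qquad\pi_{\max}=\max_y\pi_y .$$
*In particular, $D_{\rm bal}(K,\epsilon)\le CK\ln K/\epsilon^2$ for $0<\epsilon\le1$.*

**Proof** Let $\mathcal E$ be the set of posteriors $\eta_y$ of all models with marginal $P$. Let $\phi(x)$ list an orthonormal basis of its span in $L^2(P)$. By Lemma 1, $\mathbf E\|\phi\|^2\le K^2$.

Each measure $\eta_yP$ is a product of two measures of mass at most one, taken from two fixed $K$-dimensional spaces. Covering their unit balls in total variation gives a $K^{-2}$-net $\mathcal N\subset\mathcal E$ in $L^1(P)$ of size at most $(CK^2)^{2K}$. Put $L=\ln(4|\mathcal N|)\le CK\ln K$. We may assume $16L\le d\le K^2$, since the bound is trivial below this range and Lemma 1 applies above it.

Let $S$ have $d$ rows and independent $N(0,1/d)$ entries, and set $\Phi=S\phi$. To a net element $\tilde\eta=b\cdot\phi$, assign the weight vector $Sb$. Splitting $S$ along $b$ and $b^\perp$ gives
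$$(Sb)\cdot\Phi=\chi^2\tilde\eta+\chi\|b\|\,(g\cdot\phi)/\sqrt d,\tag{5}$$
where $\chi=\|Sb\|/\|b\|$ and $g$ is standard Gaussian in $b^\perp$.

Let $\zeta=(|g\cdot\phi|-2\sqrt{\ln K}\|\phi\|)_+$. A standard normal $Y$ satisfies $\mathbf E(|Y|-a)_+^2\le e^{-a^2/2}$ for $a\ge0$, so $\mathbf E_g\|\zeta\|_{L^2(P)}^2\le1$. By orthonormality, $\|\zeta\|_{L^2(P)}$ is a 1-Lipschitz function of $g$. Gaussian concentration and the standard chi-square tail bound give
$$\|\zeta\|_{L^2(P)}\le1+\sqrt{2L},\qquad|\chi^2-1|\le4\sqrt{L/d}\le1,$$
except with probability $3e^{-L}$. Fix $S$ for which these hold throughout $\mathcal N$.

Given a model, approximate each $\eta_y$ by a net element $\tilde\eta_y=b_y\cdot\phi$, and take $w_y=Sb_y$. Since $0\le\tilde\eta_y\le1$, we have $\|b_y\|^2\le\pi_y+K^{-2}$. Thus $\max_y\|b_y\|^2\le2\pi_{\max}$ and $\sum_y\|b_y\|^2\le2$. Pointwise,
$$\max_y\|b_y\||g_y\cdot\phi|\le2\sqrt{2\pi_{\max}\ln K}\,\|\phi\|+\Big(\sum_y\|b_y\|^2\zeta_y^2\Big)^{1/2}.$$
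Substituting in (5) and taking expectations,
$$\mathbf E\max_y|w_y\cdot\Phi-\eta_y|\le\frac1K+4\sqrt{\frac Ld}+\frac{4K\sqrt{\pi_{\max}\ln K}+2(1+\sqrt{2L})}{\sqrt d}.$$
The excess error is at most twice the left side. Since $\pi_{\max}\ge1/K$ and $d\le K^2$, each term is within the stated bound. ■

The last example shows that, at constant accuracy, at most a logarithmic factor remains to be saved. Its proof is a counting argument in the manner of Ben-David et al. (2002).

**Theorem 4.** *For all sufficiently large $K$, $D_{\rm bal}(K,1/600)\ge cK$.*

**Proof** Let $\mu$ be uniform on the $K$ points $u^j=(\mathbf 1+Ke_j)/2$, and let $k=\lfloor K/4\rfloor$. For $\sigma\in\{\pm1\}^{k\times k}$, let $B$ contain the block
$$\frac1K\begin{pmatrix}\sigma&-\sigma\\-\sigma&\sigma\end{pmatrix}$$
in rows $1,\dots,2k$ and columns $2k+1,\dots,4k$, with zeros elsewhere. Then $A=I+B$ has $A^{-T}=I-B^T$, and (3) is a balanced model.

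For $i,l\le k$ and $j=2k+l$, consider the input $(u^j,u^i)$. There
$$f_ig_i=(K+1)(1+\sigma_{il})/4,\qquad f_jg_j=(K+1)(1-\sigma_{il})/4,$$
and all other products are at most one. Missing the Bayes label at this input adds at least $1/(3K^2)$ to the excess error. So at excess error $1/600$, the tests $(w_i-w_j)\cdot\Phi(u^j,u^i)\ge0$ recover all but $K^2/200\le k^2/10$ entries of $\sigma$.

For fixed $\Phi$, these are $k^2$ homogeneous linear tests in $Kd$ variables. If $Kd\le k^2/10$, Sauer's lemma allows at most $\sum_{r\le k^2/10}\binom{k^2}r\le2^{0.47k^2}$ outcomes. Each outcome is within distance $k^2/10$ of at most $2^{0.47k^2}$ sign matrices. This does not cover all $2^{k^2}$ choices of $\sigma$. Hence $d>k^2/(10K)$. ■

## 5. Conclusion

For exact Bayes classification in the non-degenerate two-view model with $K\ge3$, the product construction can be shortened by one feature and, in the worst case, by no more. For equally likely classes, its quadratic order remains necessary at excess error $K^{-8}$, while a random projection reduces it to $O(K\log K)$ at any fixed positive excess error.

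These results concern representation when the unlabeled distribution is known, and they do not bound sample sizes. They leave two questions open. One is where, between excess error $K^{-8}$ and roughly $K^{-1/2}$, a subquadratic dimension first suffices for equally likely classes. The other is whether constant excess error permits a subquadratic dimension when a few classes carry most of the probability.

## References

Ando, R. K., & Zhang, T. (2007). Two-view feature generation model for semi-supervised learning. *ICML*.

Arriaga, R. I., & Vempala, S. (2006). An algorithmic theory of learning: Robust concepts and random projection. *Machine Learning, 63*.

Ben-David, S., Eiron, N., & Simon, H. U. (2002). Limitations of learning via embeddings in Euclidean half spaces. *JMLR, 3*.

Blum, A., & Mitchell, T. (1998). Combining labeled and unlabeled data with co-training. *COLT*.

Bun, M., & Juvekar, M. (2026). UPP$^{\rm cc}$ is not closed under intersection. arXiv:2610.37634.

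Daniely, A., Linial, N., & Shalev-Shwartz, S. (2014). The complexity of learning halfspaces using generalized linear methods. *COLT*.

de Wolf, R. (2003). Nondeterministic quantum query and communication complexities. *SIAM Journal on Computing, 32*.

Dubois, Y., Hashimoto, T., Ermon, S., & Liang, P. (2022). Improving self-supervised learning by characterizing idealized representations. arXiv:2209.06235.

Dümbgen, L., & Tyler, D. E. (2005). On the breakdown properties of some multivariate M-functionals. *Scandinavian Journal of Statistics, 32*.

Evans, L. C., & Gariepy, R. F. (1992). *Measure theory and fine properties of functions*. CRC Press.

Forster, J. (2002). A linear lower bound on the unbounded error probabilistic communication complexity. *JCSS, 65*.

Foster, D. P., Kakade, S. M., & Zhang, T. (2008). *Multi-view dimensionality reduction via canonical correlation analysis*. Technical report, TTI-Chicago.

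Hall, P., & Zhou, X.-H. (2003). Nonparametric estimation of component distributions in a multivariate mixture. *Annals of Statistics, 31*.

Kamath, P., Montasser, O., & Srebro, N. (2020). Approximate is good enough: Probabilistic variants of dimensional and margin complexity. *COLT*.

Lee, J. D., Lei, Q., Saunshi, N., & Zhuo, J. (2021). Predicting what you already know helps: Provable self-supervised learning. *NeurIPS*.

Tosh, C., Krishnamurthy, A., & Hsu, D. (2021). Contrastive learning, multi-view redundancy, and linear models. *ALT*.
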